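# A Density Theorem for Time-Frequency Shift Equivariant Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Lambda$ be a subgroup of $\mathbb Z_N\times\mathbb Z_N$. We consider networks whose hidden layers consist of copies of $\mathbb C^N$, whose weights are linear combinations of time-frequency shifts, and whose activations act componentwise in an orthonormal basis of each copy. Lee obtained a universal approximation theorem for such networks for $N$ cyclic subgroups of order $N$. We decide universality for every subgroup. Write $|\Lambda|/N=d/n$ in lowest terms. Shallow networks approximate all continuous $\Lambda$-equivariant maps if and only if $d\le n$. Deep networks do so if and only if every odd prime factor of $d$ is at most $n$ and, when $4\mid N$, so is the largest power of two dividing $d$. Thus depth can overcome an arbitrarily large density. For hidden spaces with the same composition law as the shifts, we also determine the exact orbit size that universality requires. For the full group and $N=3^k$, it is $N^2$ for shallow networks and $3N$ for deep networks.

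**Keywords:** neural networks; equivariance; time-frequency shifts; universal approximation; Weyl–Heisenberg group

**MSC:** 68T07; 42C15; 41A30

## 1. Introduction

Many learning tasks come with a symmetry, and a standard way to respect it is to make every layer of a neural network equivariant. Convolutional networks do this for translations, and the networks of Cohen and Welling [1] do it for more general groups. Since this constraint removes most of the parameters, one has to ask whether the resulting networks are still *universal*, that is, whether they approximate every continuous equivariant map uniformly on compact sets.

For finite groups, Yarotsky [2] and Ravanbakhsh [3] obtained universality by averaging, which produces hidden orbits as large as the group. Pacini et al. [4] showed that shallow networks on smaller permutation representations can fail to be universal. For deep networks on permutation representations, Pacini et al. [5] proved universality relative to the separation relations of the architecture. Recently, Nguyen and Nguyen [6] proved the universality of polynomial networks for the Heisenberg group over a finite field $\mathbb F_q$, in a framework based on induced representations of dimension $q^2$.

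Our setting is finite-dimensional time-frequency analysis. Let $\omega=e^{2\pi i/N}$, let $(Tx)_j=x_{j-1}$ and $(Mx)_j=\omega^jx_j$ for $x\in\mathbb C^N$, and put $\pi(k,\ell)=M^\ell T^k$. Then
$$\pi(k,\ell)\pi(k',\ell')=\omega^{-k\ell'}\pi(k+k',\ell+\ell').\tag{1}$$
For a subgroup $\Lambda$ of $\mathbb Z_N\times\mathbb Z_N$, a map $F:\mathbb C^N\to\mathbb C^N$ is *$\Lambda$-equivariant* if it commutes with $\pi(\lambda)$ for every $\lambda\in\Lambda$. The linear $\Lambda$-equivariant maps form the span of $\pi(\Lambda^\circ)$, where the adjoint group $\Lambda^\circ$ indexes the shifts that commute with $\pi(\Lambda)$.

Lee [7, Theorem 5] proved an approximation theorem for $\Lambda=\langle(1,s)\rangle$, using networks
$$x\mapsto\sum_{j=1}^J\gamma_j\,\sigma(A_jx+b_jv),\qquad A_j\in\operatorname{span}\pi(\Lambda),\quad \gamma_j,b_j\in\mathbb C\tag{2}$$
(see Remark 1 for the normalization of the shifts). These networks never leave the signal space $\mathbb C^N$. The proof is a reduction to ordinary convolutions, and it leaves open all other subgroups, in particular every subgroup whose shifts do not commute.

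We treat all subgroups and all depths. A *channel* is a space on which $\Lambda$ acts according to (1) by permuting an orthonormal basis transitively, up to phase factors. A network alternates equivariant affine maps with equivariant activations that act componentwise on channels. It is a *signal-space network* if each hidden layer is a sum of copies of $\mathbb C^N$ and each channel lies within one copy. All its weights are then combinations of shifts from $\Lambda^\circ$. Precise definitions are given in Section 2.2. Throughout, we write
$$\frac{|\Lambda|}{N}=\frac dn,\qquad\gcd(d,n)=1.$$

For one hidden layer, the answer is a density condition like the one for Gabor Riesz sequences [8].

**Theorem 1** (see Theorem 3 below). *Shallow signal-space networks are universal if and only if $d\le n$. If $|\Lambda|=N$, networks of the form (2) suffice, with $\sigma$ acting in a suitable orthonormal basis. Shallow networks with channels of dimension at most $\kappa$ are universal if and only if $\kappa\ge|\Lambda|$.*

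For deep networks, the answer is arithmetic. The letters $p,q$ always denote primes, $k_p$ is the largest power of $p$ dividing an integer $k$, and $K_p$ is the Sylow $p$-subgroup of an abelian group $K$. Let $a$ be the exponent of $\Lambda$. Let $m$ be the order of the group generated by the phases $\omega^{k\ell'}$ with $(k,\ell),(k',\ell')\in\Lambda$. Call $\Lambda$ *exceptional* if $N\equiv2\pmod4$ and $\Lambda_2=\langle(N/2,N/2)\rangle$. Put
$$c=\begin{cases}a/(2d)&\text{if $\Lambda$ is exceptional},\\ a/d&\text{otherwise},\end{cases}\qquad
\beta=\begin{cases}1&\text{if $N\equiv2\ (\mathrm{mod}\ 4)$ and $d$ is even},\\ |\Lambda|_2/d_2&\text{otherwise},\end{cases}$$
and, with empty maxima equal to $1$,
$$r=\max\Big\{\beta,\ \ \max_{p\mid d,\ p\text{ odd}}p,\ \ \prod_{p\mid m}c_p,\ \ \max_{p\ne q}c_pc_q\Big\}.$$

**Theorem 2** (see Theorem 4 below). *Signal-space networks of unrestricted depth are universal if and only if*
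$$p\le n\ \text{ for every odd prime }p\mid d,\qquad\text{and}\qquad d_2\le n\ \text{ if }4\mid N.\tag{3}$$
*Networks of unrestricted depth with channels of dimension at most $\kappa$ are universal if and only if $\kappa\ge dr$.*

For instance, if $N=4\cdot3^k$ and $\Lambda=4\mathbb Z_N\times4\mathbb Z_N$, then deep signal-space networks are universal, although $|\Lambda|=N^2/16$ and each weight has only 16 parameters. If $N=3^k$ and $\Lambda=\mathbb Z_N\times\mathbb Z_N$, the constructions of [2,3] use hidden orbits of size $N^3$, whereas Theorem 2 gives $3N$.

Theorem 1 is proved by adapting known arguments, namely the averaging of [2,3] and the annihilation of ridge functions used in [4]. Theorem 2 is the main result. Averaging is not available there, because the required orbits do not fit into the channels. Instead, we build products of features one prime at a time.

### Organization of the Paper

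Section 2 describes the group generated by the shifts and determines which channels fit into $\mathbb C^N$. Section 3 treats shallow networks, establishes the obstructions for deep networks, and then shows that there are no others. One step for exceptional subgroups is carried out in Appendix A.

## 2. Time-Frequency Shift Equivariant Networks

### 2.1. The Group Generated by the Shifts

Let $\mu_k$ denote the group of $k$th roots of unity. By (1), the operators $\pi(\Lambda)$ generate the group $G=\mu_m\pi(\Lambda)$, and $G/\mu_m\cong\Lambda$. A map is $\Lambda$-equivariant exactly when it commutes with $G$. The shifts are linearly independent, they have trace zero except for the identity, and
$$\pi(k,\ell)^t=\omega^{-k\ell t(t-1)/2}\pi(tk,t\ell).\tag{4}$$

For a subgroup $K\subset\Lambda$, let $\widetilde K=\mu_m\pi(K)$ and $K^\perp=\Lambda\cap K^\circ$. We put $R=\Lambda^\perp$, so that $\widetilde R$ is the center of $G$. We call $K$ *isotropic* if $\widetilde K$ is abelian. Shifts indexed by elements of coprime orders commute, so these notions can be examined in each Sylow subgroup separately.

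A *weight* of an isotropic subgroup $K$ is a character of $\widetilde K$ that is the identity map on $\mu_m$. The quotient of two weights is a character of $K$. A function $f$ *has weight* $\chi$ if $f(Ux)=\chi(U)f(x)$ for all $U\in\widetilde K$.

**Lemma 1.**

*(i) We have $R=d\Lambda$, $\Lambda/R\cong\mathbb Z_d^2$ and $d\mid m\mid a$. Moreover, $U^{2a}=I$ for all $U\in G$.*

*(ii) Every subgroup satisfies $K^{\perp\perp}=K+R$. Every maximal isotropic subgroup $L$ satisfies $L=L^\perp\supset R$ and $[\Lambda:L]=d$.*

*(iii) Each weight of an isotropic subgroup $K$ occurs in $\mathbb C^N$ with multiplicity $N/|K|$.*

**Proof.** By the Smith normal form, there is a basis $u_1,u_2$ of $\mathbb Z^2$ such that $\Lambda$ is the direct sum of the cyclic groups generated by $(N/a)u_1$ and $(N/a')u_2$, where $a'\mid a$ and $aa'=|\Lambda|$. The commutator of the two corresponding shifts is $e^{\pm2\pi iN/|\Lambda|}=e^{\pm2\pi in/d}$, which has order $d$. This gives the description of $R$, and also $d\mid m$. Since $ak\equiv0\pmod N$ for $(k,\ell)\in\Lambda$, we have $m\mid a$, and (4) gives $U^{2a}=I$.

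The commutator is a nondegenerate alternating pairing on $\Lambda/R$, so (ii) follows by duality. Part (iii) follows from the traces of the shifts and the orthogonality of characters. $\square$

We also use the finite Stone–von Neumann theorem in the following form. If $K\subset P\subset\Lambda$ and $\widetilde K$ is the center of $\widetilde P$, then each weight of $K$ is the central character of exactly one irreducible representation of $\widetilde P$, and its dimension is $[P:K]^{1/2}$. Indeed, a noncentral element is conjugate to a nontrivial scalar multiple of itself and hence has trace zero, so the assertion follows from the orthogonality of characters.

**Remark 1.** The proof in [7] uses the operators $\rho(k,\ell)=e^{-\pi ik\ell/N}\pi(k,\ell)$, and its theorem should be read as a statement about $\rho$-equivariance. Although the two notions are identified there, they differ for nonlinear maps. For $s=1$, the map $x\mapsto(x_j^{N+1})_j$ is $\Lambda$-equivariant but does not commute with $\rho(1,1)$, while all networks in [7, Theorem 5] do. We work with $\pi$ itself. The statement for $\rho$ is reduced in [7], by a diagonal change of basis, to the case $s=0$, which Theorem 3 contains.

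### 2.2. Channels and Networks

**Definition 1.** A *module* is a finite-dimensional unitary representation of $G$ in which each $\zeta\in\mu_m$ acts as multiplication by $\zeta$. A *channel* is a module with an orthonormal basis whose lines are permuted transitively by $G$. An *activation* on a channel is a continuous function $\sigma:\mathbb C\to\mathbb C$ whose componentwise action commutes with $G$. Equivalently, $\sigma(\zeta z)=\zeta\sigma(z)$ for every nonzero entry $\zeta$ of the matrices representing $G$.

**Definition 2.** A *hidden layer* is an orthogonal sum of channels, each with its own activation. A *network* is a composition
$$A^{(J)}\circ\sigma^{(J)}\circ A^{(J-1)}\circ\cdots\circ\sigma^{(1)}\circ A^{(0)}$$
of equivariant affine maps and activations of hidden layers. Its input space is $\mathbb C^N$, and so is its output space unless stated otherwise. It is *shallow* if $J=1$. It is a *signal-space network* if each hidden layer is a sum of copies of $\mathbb C^N$ and each copy is a sum of channels. The number of channels is never restricted.

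Biases are $G$-fixed vectors. In particular, if $m>1$, then all biases vanish and every activation satisfies $\sigma(0)=0$.

Since $\Lambda$ is abelian, all basis lines of a channel have the same *stabilizer* $K\subset\Lambda$. The group $\widetilde K$ acts diagonally, so $K$ is isotropic. The channel has dimension $[\Lambda:K]$, which is a multiple of $d$.

Conversely, let $\chi$ be a weight of an isotropic subgroup $K$, and choose coset representatives $U_1=I,U_2,\dots$ of $\widetilde K$ in $G$. The *standard channel* $H_\chi$ is the space of functions $\varphi:G\to\mathbb C$ with $\varphi(U'U)=\chi(U')\varphi(U)$ for $U'\in\widetilde K$. The group acts by right translation, and the coordinates are the values $\varphi(U_j)$. Its stabilizer is $K$, and its nonzero matrix entries form the group $\chi(\widetilde K)$. Any linear functional $\ell$ of weight $\chi$ on a module defines an equivariant linear map
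$$y\mapsto\big(\ell(U_jy)\big)_j\in H_\chi.\tag{5}$$

For isotropic $K$, and any maximal isotropic $L\supset K$, we put
$$\nu(K)=[L:K+R]=[\Lambda:K+R]/d .$$
This number divides $d$, and $\nu(0)=d$.

**Lemma 2.** *Every module is a sum of standard channels with maximal isotropic stabilizers. A channel with stabilizer $K$ embeds in $\mathbb C^N$ if and only if $\nu(K)\le n$. Consequently, at each depth, signal-space networks compute the same maps as networks whose stabilizers satisfy $\nu(K)\le n$.*

**Proof.** The irreducible modules have dimension $d$ and correspond to the weights of $R$. Extending such a weight to a maximal isotropic subgroup gives a standard channel of dimension $d$. This proves the first assertion. Since $N/|R|=dn$, Lemma 1(iii) shows that every irreducible module occurs $n$ times in $\mathbb C^N$.

On a channel with stabilizer $K$, the central group $\widetilde K\cap\widetilde R$ acts by a single character. The span of each $R$-orbit of basis lines contains every extension of this character to $\widetilde R$ exactly once. There are $[\Lambda:K+R]=d\nu(K)$ such orbits, so each irreducible constituent has multiplicity $\nu(K)$. This proves the second assertion.

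For the last one, embed each channel isometrically in its own copy of $\mathbb C^N$, split the orthogonal complement into channels, and let the next affine map ignore that complement. $\square$

## 3. Approximation of $\Lambda$-Equivariant Maps

All closures and limits refer to uniform convergence on compact sets. A function is *$\mu_k$-homogeneous* if $f(\zeta x)=\zeta f(x)$ for all $\zeta\in\mu_k$. We denote by $\mathcal C$ the space of continuous $\mu_m$-homogeneous functions $\mathbb C^N\to\mathbb C$. It contains the coordinates of every continuous $\Lambda$-equivariant map.

### 3.1. Shallow Networks

**Definition 3.** A continuous $\mu_k$-homogeneous function $\sigma:\mathbb C\to\mathbb C$ is *$k$-universal* if the functions $\sigma(\alpha z+b)$, with $\alpha,b\in\mathbb C$ and with $b=0$ when $k>1$, span a dense subspace of the continuous $\mu_k$-homogeneous functions on $\mathbb C$.

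An example is $\sigma_k(z)=\sum_{\zeta\in\mu_k}\bar\zeta\,e^{\operatorname{Re}(\zeta z)}$. Indeed, the functions $e^{\operatorname{Re}(\alpha z)}$ have dense span by the Stone–Weierstrass theorem, and it remains to average over $\mu_k$.

**Theorem 3.** *Let $\Lambda$ be any subgroup of $\mathbb Z_N\times\mathbb Z_N$, and let $\kappa\in\mathbb N$.*

*(i) Shallow signal-space networks are universal if and only if $d\le n$.*

*(ii) Shallow networks with channels of dimension at most $\kappa$ are universal if and only if $\kappa\ge|\Lambda|$.*

*(iii) If $|\Lambda|=N$, there is an orthonormal basis $\{\pi(\lambda)u\}_{\lambda\in\Lambda}$ of $\mathbb C^N$. For any $m$-universal $\sigma$ acting in this basis, the networks (2) are universal, where $v=\sum_\lambda\pi(\lambda)u$ and $b_j=0$ if $m>1$.*

**Proof.** Let $\sigma$ be $m$-universal. As $w$ varies, the functions $\langle x,w\rangle^j\overline{\langle x,w\rangle}{}^{k}$ span the polynomials of bidegree $(j,k)$. Those with $j-k\equiv1\pmod m$ have dense span in $\mathcal C$. Hence so do the functions $\sigma(\langle x,w\rangle+b)$, with $b$ as in Definition 3.

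A continuous equivariant map $F$ can therefore be approximated on a centered ball by $\sum_j\sigma(\langle x,w_j\rangle+b_j)u_j$. Since $F=\pi(\lambda)F\pi(\lambda)^{-1}$, the error does not increase if we pass to
$$\frac1{|\Lambda|}\sum_j\sum_{\lambda\in\Lambda}\sigma\big(\langle x,\pi(\lambda)w_j\rangle+b_j\big)\,\pi(\lambda)u_j .$$
This is a shallow network whose channels have stabilizer $0$. Together with Lemma 2, this proves sufficiency in (i) and (ii).

If the condition in (i) or (ii) fails, every available channel has a stabilizer $K\ne0$. For each of the finitely many pairs consisting of an isotropic $K\neq0$ and a weight $\chi$ of $K$, choose a nonzero vector $y_\chi\in\mathbb C^N$ in a different weight space of $K$. Every linear functional of weight $\chi$ vanishes at $y_\chi$. Thus the product of the difference operators $F\mapsto F(\cdot+y_\chi)-F$ annihilates all available shallow networks and their limits. It does not annihilate the equivariant map $e^{-\|x\|^2}x$, because each factor is injective on the functions vanishing at infinity. This proves necessity.

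If $|\Lambda|=N$, then $d=1$ and $\Lambda$ is isotropic. Let $u$ be $N^{-1/2}$ times the sum of a joint orthonormal eigenbasis. Then $\langle\pi(\lambda)u,u\rangle=N^{-1}\operatorname{tr}\pi(\lambda)$, so $\{\pi(\lambda)u\}$ is an orthonormal basis. As in [7], put $F_u=\langle F(\cdot),u\rangle$, so that
$$F(x)=\sum_{\lambda\in\Lambda}F_u(\pi(\lambda)^{-1}x)\,\pi(\lambda)u.$$
Approximating $F_u$ by $\sum_j\gamma_j\sigma(\langle x,w_j\rangle+b_j)$ gives (2) with $A_jx=\sum_\lambda\langle x,\pi(\lambda)w_j\rangle\pi(\lambda)u$. These operators commute with $\pi(\Lambda)$. They lie in $\operatorname{span}\pi(\Lambda)$, since $\Lambda\subset\Lambda^\circ$ and $|\Lambda^\circ|=N^2/|\Lambda|=N$. $\square$

**Remark 2.** The choice of basis cannot be avoided. For $\Lambda=\langle(0,1)\rangle$, all linear equivariant maps are diagonal, so a network using only the standard basis processes each coordinate separately.

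### 3.2. Obstructions at Every Depth

A family of networks cannot be universal if it has a symmetry that some target lacks. Finzi et al. [9, Appendix D] used this principle for tensor networks. In parts (ii) and (iii) below, the extra symmetries are the discrete parity operator (see, e.g., [10]) and a controlled sign change.

**Proposition 1.** *Let $\mathcal K$ be a family of isotropic subgroups such that the networks with stabilizers in $\mathcal K$ are universal. Then the following hold.*

*(i) The family is nonempty, and no nonzero element belongs to all its members.*

*(ii) For each odd prime $p\mid d$, some $K\in\mathcal K$ satisfies $p\mid\nu(K)$.*

*(iii) Unless $N\equiv2\pmod4$ and $d$ is even, some $K\in\mathcal K$ has odd order.*

*(iv) Let $S$ be a set of prime factors of $c$. If $|S|\le2$, or if all primes in $S$ divide $m$, then some $K\in\mathcal K$ satisfies $[\Lambda:K]\ge d\prod_{p\in S}c_p$.*

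**Proof.** Elements of the group algebra of $G$ act on every module and commute with equivariant linear maps. Equivariant maps, linear or not, preserve the fixed space of each subgroup of $G$. We use two further observations.

(a) Suppose that $K'$ is contained in the stabilizer of a channel. The projection $\Pi$ onto a sum of weight spaces of $K'$ is a coordinate projection, so $\Pi\sigma=\Pi\sigma\Pi$. If $m>1$, then $\sigma$ preserves each weight space and is additive on vectors from distinct weight spaces.

(b) Suppose that a linear map $D$ is injective on a subspace $Y\subset\mathbb C^N$ and differs on $Y$ from every element of $G$. Then maps that commute with $D$ on $Y$ cannot be universal. Indeed, $Y$ is not a finite union of proper subspaces, so $Dx\notin Gx$ for some $x\in Y$. The equivariant map $F(y)=\operatorname{dist}(y,Gx)\,y$ satisfies $F(Dx)\ne0=DF(x)$.

*(i)* Affine maps are not universal, so $\mathcal K\neq\emptyset$. Suppose that $z\ne0$ lies in every $K$, and let $\Pi$ project onto a weight space of $\langle z\rangle$. By (a), every network satisfies $\Pi\Phi=\Pi\Phi\Pi$. The equivariant map $\|x\|^2x$ does not.

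*(ii)* Suppose that $p\nmid\nu(K)$ for all $K\in\mathcal K$. For $\lambda=(k,\ell)\in\Lambda_p$, put $\pi_0(\lambda)=\omega^{-k\ell/2}\pi(\lambda)\in G$, where square roots are taken in the odd-order group $\mu_{m_p}$. Then
$$\pi_0(\lambda)\pi_0(\lambda')=\omega^{(k'\ell-k\ell')/2}\pi_0(\lambda+\lambda').\tag{6}$$
Define $D=(d_p|R_p|)^{-1}\sum_{\lambda\in\Lambda_p}\pi_0(\lambda)$. By (6), $D\pi_0(\lambda)=\pi_0(-\lambda)D$. For a module $H$, let $H^0$ be the fixed space of $\pi_0(R_p)$.

Let $H$ be a channel with stabilizer $K\in\mathcal K$. By assumption, $L_p=K_p+R_p$ is maximal isotropic in $\Lambda_p$, and it has order $d_p|R_p|$. Let $H'$ be the fixed space of $\pi_0(L_p)$. For $y\in H'$, (6) shows that the sum of $\pi_0(\lambda)y$ over any coset of $L_p$ other than $L_p$ is zero. Hence $Dy=y$.

The weight spaces of $L_p$ in $H^0$ are the spaces $\pi_0(\lambda)H'$, $\lambda\in\Lambda_p/L_p$, and they have distinct weights for $K_p$. On $\pi_0(\lambda)H'$, the operator $D$ equals $\pi_0(-2\lambda)$, and it maps this space onto $\pi_0(-\lambda)H'$. Since $m>1$, (a) shows that $\sigma$ preserves these spaces and is additive across them. Therefore $\sigma D=D\sigma$ on $H^0$, and every network commutes with $D$ on $Y=(\mathbb C^N)^0\ne0$.

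On $Y$, the operator $D$ is invertible and conjugates $\pi_0(\lambda)$ into $\pi_0(-\lambda)$. If it agreed there with an element of $G$, all $\pi_0(2\lambda)$ would be scalar on $Y$. This is impossible because $\Lambda_p$ is not isotropic. Now (b) gives a contradiction.

*(iii)* If $\Lambda_2$ is cyclic, this follows from (i). Otherwise $G$ contains $X=T^{N/2}$ and $Z=M^{N/2}$. If $N\equiv2\pmod4$, they anticommute and $d$ is even, which is excluded. So $4\mid N$, and they commute. Consider the involution
$$D=\tfrac12(I+X+Z-XZ).$$
On the $+1$ and $-1$ eigenspaces of $X$, it equals $I$ and $Z$, respectively. On those of $Z$ it equals $I$ and $X$, and on those of $XZ$ it equals $X$ and $I$.

Suppose that every $K\in\mathcal K$ has even order. Then one of $X,Z,XZ$ is diagonal on each channel. Thus $D$ permutes the basis lines, and its nonzero entries are entries of matrices representing $G$. It therefore commutes with the activation. It also fixes all biases, so it commutes with every network. Since $D\notin G$ by the linear independence of the shifts, this contradicts (b).

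*(iv)* For $p\in S$, choose $z_p\in(a/p)\Lambda$ of order $p$. Since $d\mid a/p$, the operator $U_p=\pi(z_p)$ is central. By (4) it has order $p$, unless $N\equiv2\pmod4$ and $z_p=(N/2,N/2)$. In that case $z_p\in R$ would make $\Lambda$ exceptional and $c$ odd, so it does not occur.

If $z_p\notin K$, then $a_p$ divides $[\Lambda:K]$, as does $d$. It therefore suffices to find $K\in\mathcal K$ containing none of the $z_p$. Suppose that there is no such $K$. By (i), $|S|\ge2$.

Assume first that all primes in $S$ divide $m$. By Lemma 1(iii), there are nonzero $x,x'\in\mathbb C^N$ such that $x$ is fixed by all $U_p$ and $x'$ is fixed by all $e^{2\pi i/p}U_p\in G$. Their images in every layer have the same properties, so they have disjoint supports in every channel. By (a), every network satisfies $\Phi(x+x')=\Phi(x)+\Phi(x')$. The map $y\mapsto\|y\|^2y$ does not.

Assume next that $S=\{p,q\}$. Let $\Pi_p,\Pi_q$ project onto the fixed spaces of $U_p,U_q$, and consider in each module the subspace $Y=\ker(I-\Pi_p)(I-\Pi_q)$. Equivariant affine maps preserve it. So do activations: if, say, $z_p\in K$ and $y\in Y$, then $(I-\Pi_p)y$ is fixed by $U_q$, and hence so is
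$$(I-\Pi_p)\sigma(y)=(I-\Pi_p)\sigma\big((I-\Pi_p)y\big).$$
Thus every network preserves the proper subspace $Y\subset\mathbb C^N$.

If $U=\zeta\pi(\lambda)$ is the identity on $Y$, then $U\Pi_p=\Pi_p$ and $U\Pi_q=\Pi_q$. Linear independence gives $\lambda\in\langle z_p\rangle\cap\langle z_q\rangle=0$, so $U=I$. Hence some $x\in Y$ has trivial stabilizer in $G$. Take $v\notin Y$ and a continuous function $\varphi$ equal to $1$ at $x$ and to $0$ on the rest of $Gx$. The equivariant map $y\mapsto\sum_{U\in G}\varphi(U^{-1}y)Uv$ sends $x$ to $v$, a contradiction. $\square$

### 3.3. Products of Features

In this subsection, $\mathcal K$ is a family of isotropic subgroups containing all maximal ones. Let $\mathcal A$ be the closure of the set of *features* $\ell\circ\Phi$. Here $\Phi$ is a network with values in any module, built from standard channels with stabilizers in $\mathcal K$, and $\ell$ is a linear functional. We write $\mathcal A_\chi$ for the functions in $\mathcal A$ of weight $\chi$.

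**Lemma 3.**

*(i) $\mathcal A$ is a $G$-invariant subspace of $\mathcal C$. It contains the linear functionals, and it contains the constants if $m=1$.*

*(ii) If $\chi$ is a weight of some $K\in\mathcal K$, $f\in\mathcal A_\chi$, and $\sigma$ is continuous and $\chi(\widetilde K)$-homogeneous, then $\sigma\circ f\in\mathcal A$.*

*(iii) If $\mathcal A=\mathcal C$, these networks are universal.*

**Proof.** (i) By Lemma 2, we can lengthen a network using identity activations, and so run any two networks in parallel. Thus $\mathcal A$ is a subspace. The other assertions are immediate.

(ii) Let $f=\lim\ell_j\circ\Phi_j$. Replacing $\ell_j$ by $|\widetilde K|^{-1}\sum_{U\in\widetilde K}\overline{\chi(U)}\,\ell_j\circ U$, we may assume that $\ell_j$ has weight $\chi$. Append the map (5), apply $\sigma$, and read the first coordinate.

(iii) On a centered ball, a continuous equivariant map can be approximated by $B\Phi$, where $\Phi$ is a network and $B$ is linear. Replacing $B$ by the equivariant map $|G|^{-1}\sum_UU^{-1}BU$ does not increase the error. $\square$

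**Definition 4.** An isotropic subgroup is *good* if, for each of its weights $\chi$, we have $f\bar gh\in\mathcal A_\chi$ whenever $f,g,h\in\mathcal A_\chi$.

Every $K\in\mathcal K$ is good, by Lemma 3(ii) with $\sigma(z)=|z|^2z$ and polarization. Our aim is to show that the trivial subgroup is good.

In a monomial in $f,g,h$ and their conjugates, the *net exponent* of $f$ is the exponent of $f$ minus that of $\bar f$, and likewise for $g$ and $h$. We write $\doteq$ for equality of all net exponents.

**Lemma 4.** *Fix three weights of a good subgroup. Suppose that a fixed monomial $\doteq f\bar gh$ belongs to $\mathcal A$ for all $f,g,h\in\mathcal A$ of these respective weights. Then $f\bar gh\in\mathcal A$ for all such $f,g,h$.*

**Proof.** All the functions $|f|^{2j}f$ lie in $\mathcal A$. For $s>0$, the function $t^s$ is a locally uniform limit of odd polynomials on $[0,\infty)$. Hence $|f|^{s-1}f\in\mathcal A$, and this function has the same weight as $f$. The given monomial has the form $|f|^{2j}|g|^{2j'}|h|^{2j''}f\bar gh$. Substitute $|f|^{s-1}f$ for $f$, with $s=1/(2j+1)$, and treat $g$ and $h$ in the same way. $\square$

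The next two lemmas pass from larger subgroups to smaller ones. In both, **$K$ is isotropic and every isotropic subgroup properly containing $K$ is good.**

**Lemma 5.** *Suppose that $E\supset K$ is isotropic, and that either $E/K\cong\mathbb Z_p^2$ with $p$ odd, or $E/K\cong\mathbb Z_p^2\times\mathbb Z_q$ with $p=2$ and $q$ odd. Then $K$ is good.*

**Proof.** Let $\chi$ be a weight of $K$. The space $\mathcal A_\chi$ is a sum of weight spaces of $E$, so we may fix weights of $E$, extending $\chi$, for $f,g,h$. Call $(s,t)\in\mathbb Z^2$ *attainable* if some monomial with net exponents $(s,1-s-t,t)$ lies in $\mathcal A$ for all such $f,g,h$. The points $(0,0),(1,0),(0,1)$ are attainable. By Lemma 4, it suffices to attain $(1,1)$.

The weight of such a monomial is the weight of $g$ times $\gamma(s,t)$, where $\gamma$ is a homomorphism from $\mathbb Z^2$ to the character group of $E/K$. Suppose that $u,v,w$ are attainable and that $\gamma(u-v),\gamma(w-v)$ generate a proper subgroup. Then the three monomials have a common weight for a subgroup of $E$ properly containing $K$. Hence $u-v+w$ is attainable.

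This rule applies whenever $p\mid\det(u-v,w-v)$, because the character group has the noncyclic quotient $\mathbb Z_p^2$. It follows that if $u,v$ are attainable, then so is $v+j(u-v)$ for every $j\in\mathbb Z$. In particular, $(\pm p,0)$ and $(0,\pm p)$ are attainable. Applying the rule with $v=0$, we see that attainability depends only on the residue modulo $p$.

If $p$ is odd, we can attain $(1,0)+\frac{p+1}2(-1,1)$, and then its double $(1-p,1+p)$. If $p=2$, then $\gamma(q,0)$ and $\gamma(0,q)$ lie in the Sylow $2$-subgroup, which is proper, so we can attain $(q,q)$. In either case, we have attained a point congruent to $(1,1)$ modulo $p$. $\square$

We need the Stone–Weierstrass theorem for modules [11]: *Let $X$ be compact, let $\mathcal B\subset C(X)$ be a self-adjoint unital algebra, and let $\mathcal M\subset C(X,\mathbb C^k)$ be a subspace with $\mathcal B\mathcal M\subset\mathcal M$. A continuous map lies in the closure of $\mathcal M$ if, on each common level set of $\mathcal B$, it agrees with some element of $\mathcal M$.* We apply it on closed balls.

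**Lemma 6.** *Suppose that $K\subset P\subset K^\perp$, where $P/K\cong\mathbb Z_p^2$ and $P$ is not isotropic. If $p=2$, or if $[K^\perp:K]$ has a prime factor $q\ne p$, then $K$ is good.*

**Proof.** Fix a weight $\chi$ of $K$, and let $\theta$ be the irreducible representation of $\widetilde P$ on $\mathbb C^p$ with central character $\chi$. For $\tau\in P/K$, let $W_\tau$ be the image under $\theta$ of a representative of $\tau$, with $W_0=I$. These operators form an orthogonal basis of the $p\times p$ matrices.

Each of the $p+1$ subgroups $K'/K$ of order $p$ in $P/K$ has an orthonormal eigenbasis $B$ with distinct weights. By the orthogonality of the $W_\tau$, vectors $b,b'$ from different bases satisfy $|\langle b,b'\rangle|^2=1/p$. These are the mutually unbiased bases of [12].

Let $\mathcal M$ be the closed space of maps $u:\mathbb C^N\to\mathbb C^p$ with coordinates in $\mathcal A$ and with $u(Ux)=\theta(U)u(x)$ for $U\in\widetilde P$. Their coordinates span $\mathcal A_\chi$. Indeed, for $f\in\mathcal A_\chi$, the matrix $\sum_{U\in\widetilde P}f(U^{-1}x)\theta(U)$ has columns in $\mathcal M$ and trace $p|\widetilde K|f(x)$.

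Define the pointwise products
$$[u,v,w]_\tau=\langle u,W_\tau v\rangle\,W_\tau w,$$
which are equivariant under $\theta$. It suffices to prove that $\mathcal M$ is closed under all of them. Since the $W_\tau$ span all matrices, every product of coordinates $u_j\bar v_kw_l$ will then belong to $\mathcal A$.

*Step 1: the product with $\tau=0$.* For $K'$ and $B$ as above, the orthogonality of characters gives
$$[u,v,w]_B:=\sum_{\tau\in K'/K}[u,v,w]_\tau=p\sum_{b\in B}\langle u,b\rangle\overline{\langle v,b\rangle}\langle w,b\rangle\,b.\tag{7}$$
Since $K'$ is good, $\mathcal M$ is closed under this product. We also have $\sum_{\tau\in P/K}[u,v,w]_\tau=p\langle w,v\rangle u$. Summing (7) over the $p+1$ bases therefore yields
$$\langle u,v\rangle w+\langle w,v\rangle u\in\mathcal M.$$
(The identity behind this sum is the $2$-design property of the bases [13].)

Thus $\Theta_uw=\|u\|^2w+\langle w,u\rangle u$ defines an operator on $\mathcal M$ for each $u\in\mathcal M$. Iterating it on $u$ gives $\|u\|^{2j}u\in\mathcal M$. As in Lemma 4, we get $\|u\|^{s-1}u\in\mathcal M$ for all $s>0$. A direct computation shows that
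$$3\Theta_{\|u\|u}\,w-\Theta_u^2\,w=2\|u\|^4w.$$
Replacing $u$ by $\|u\|^{-1/2}u$ gives $\|u\|^2w\in\mathcal M$. By polarization,
$$\langle u,v\rangle w\in\mathcal M\qquad(u,v,w\in\mathcal M).\tag{8}$$
If $p=2$, each sum in (7) has only one term with $\tau\ne0$, and the proof is complete.

*Step 2: the values at a point.* Now choose $Q/K\subset K^\perp/K$ of order $q\neq p$. Then $Q$ is isotropic and good, and $\widetilde Q$ commutes with $\widetilde P$. Hence $\mathcal M=\bigoplus_\eta\mathcal M_\eta$, where $\eta$ runs over the weights of $Q$ extending $\chi$. Each $\mathcal M_\eta$ is closed under all products $[\cdot,\cdot,\cdot]_\tau$. Fix $x\in\mathbb C^N$ and put $Y_\eta=\{u(x):u\in\mathcal M_\eta\}$. We claim that all nonzero spaces $Y_\eta$ coincide.

First let $0\ne Y_\eta\ne\mathbb C^p$. By irreducibility, the $\tau$ with $W_\tau Y_\eta=Y_\eta$ form a proper subgroup, which lies in some $K'/K$. For $\tau\notin K'/K$, closure under $[\cdot,\cdot,\cdot]_\tau$ forces $\langle y,W_\tau y\rangle=0$ for all $y\in Y_\eta$. So every $yy^*$ is diagonal in the corresponding basis $B$. It follows that $Y_\eta=\mathbb Cb$ for some $b\in B$.

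Let $Y_\eta,Y_{\eta'}$ be nonzero. If they are not orthogonal, choose $u\in\mathcal M_\eta$ and $v\in\mathcal M_{\eta'}$ with $\langle u(x),v(x)\rangle\ne0$. By (8), $\langle u,v\rangle\mathcal M_{\eta'}\subset\mathcal M_\eta$. Thus $Y_{\eta'}\subset Y_\eta$, and equality follows by symmetry.

If they are orthogonal, they are two lines of the same basis $B$. Choose another basis $B'$. The operators $W_\tau$, $\tau\neq0$, that are diagonal in $B'$ act as $p$-cycles on the lines of $B$, and one of them takes $Y_\eta$ to $Y_{\eta'}$. Choose $u\in\mathcal M_\eta$ and $v\in\mathcal M_{\eta'}$ with $u(x)=b\in B$ and $v(x)=W_\tau b$. The map $w\mapsto[v,u,w]_{B'}$ multiplies weights by $\eta'/\eta$. By (7) and unbiasedness, it applies $W_\tau$ to the value at $x$. Applying it $q$ times to $u$, we find $W_\tau^qb\in Y_\eta=\mathbb Cb$. This contradicts $q\ne p$ and proves the claim.

*Step 3: localization.* By (8), $\mathcal M$ is a module over the self-adjoint algebra $\mathcal B$ generated by $1$ and the functions $\langle u,v\rangle$. Let $u,v,w\in\mathcal M$ and $x\in\mathbb C^N$. By Step 2, there are $u',v',w'$ in a single $\mathcal M_\eta$ with the same values at $x$. The function $\|u-u'\|^2$ belongs to $\mathcal B$, so $u=u'$ on the whole level set of $x$, and likewise for $v$ and $w$. On this set, $[u,v,w]_\tau$ agrees with $[u',v',w']_\tau\in\mathcal M$. The Stone–Weierstrass theorem gives $[u,v,w]_\tau\in\mathcal M$. $\square$

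### 3.4. Deep Networks

From now on, $\mathcal K$ is one of the following two families of isotropic subgroups:
$$\mathcal K_{\rm sig}=\{K:\nu(K)\le n\},\qquad\mathcal K_{\dim}=\{K:[\Lambda:K]\le dr\}.$$
When $\mathcal K=\mathcal K_{\rm sig}$, we assume (3). Both families contain all maximal isotropic subgroups.

**Proposition 2.** *Let $K$ be maximal among the isotropic subgroups that are not good. Then $K^\perp=K+R$ is maximal isotropic, and $[K^\perp:K]$ divides $a/d$.*

**Proof.** Suppose that $K^\perp/K$ is not cyclic. Since it is generated by two elements, there is a prime $p$ such that its elements of order dividing $p$ form a group $P/K\cong\mathbb Z_p^2$. Choose a maximal isotropic $L\supset K$. Then $L\subset K^\perp$.

If $P$ is not isotropic, then $p\mid d$. Moreover, $P/K$ is the entire Sylow $p$-subgroup of $K^\perp/K$. Otherwise some nonzero element of $P/K$ would be a multiple of $p$ in $K^\perp/K$ and would pair trivially with $P/K$, making $P$ isotropic. Lemma 6 now forces $p$ to be odd and $P=K^\perp$. Thus $[L:K]=p$, so $\nu(K)\le p$ and $[\Lambda:K]=dp$.

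If $P$ is isotropic, Lemma 5 forces $p=2$. It also forces $K^\perp/K$ to be a $2$-group, since an element of odd prime order could be adjoined to $P/K$. By Lemma 1(iii), $|P|$ divides $N$, so $4\mid N$. Since $[L:K]$ is a power of two, we get $\nu(K)\le d_2$ and $[\Lambda:K]\le d|L|_2=d\beta$.

In both cases $K\in\mathcal K$, which is impossible because $K$ is not good. Hence $K^\perp/K$ is cyclic, and therefore $K^\perp$ is isotropic. We obtain $K^\perp\subset K^{\perp\perp}=K+R\subset K^\perp$, so $K^\perp=K+R$ is maximal isotropic. Finally, $K^\perp/K$ is a cyclic quotient of $R=d\Lambda$, which has exponent $a/d$. $\square$

**Lemma 7.** *Let $\psi$ be a weight of a maximal isotropic subgroup $L$, and let $t\equiv1\pmod m$ be a positive integer. Suppose that the character $\psi^{t-1}$ of $L$ has order a power of $p$, and let $K$ be its kernel. If $K\in\mathcal K$, then $f^t\in\mathcal A$ for all $f\in\mathcal A_\psi$. Moreover, $K\in\mathcal K_{\dim}$, except possibly when $p=2$, $N\equiv2\pmod4$ and $d$ is even.*

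**Proof.** The function $z^t$ is $\psi(\widetilde K)$-homogeneous, so Lemma 3(ii) applies. By Lemma 1(i), the order $[L:K]$ of $\psi^{t-1}$ divides $2a/m$, and hence $2a/d$. For odd $p$, it is therefore at most $c_p\le r$. For $p=2$, it is at most $|L|_2$, which equals $\beta\le r$ outside the excluded case. $\square$

**Proposition 3.** *The trivial subgroup is good; that is, $f\bar gh\in\mathcal A$ for all $f,g,h\in\mathcal A$.*

**Proof.** A subgroup as in Proposition 2 has $\nu(K)=1$ and so belongs to $\mathcal K_{\rm sig}$. For that family, all isotropic subgroups are therefore good.

Let $\mathcal K=\mathcal K_{\dim}$, and fix a maximal isotropic $L$. Let $S$ be a set of prime factors of $|\Lambda|$, with $2\notin S$ if $\Lambda$ is exceptional. We prove by induction on $|S|$ that
$$K^S=\bigoplus_{p\notin S}L_p$$
is good.

Suppose first that $|S|\le2$ or that all primes in $S$ divide $m$. If $K^S$ were not good, it would lie in a subgroup $K$ as in Proposition 2. All prime factors of $[K^\perp:K]$ would belong to $S$. Thus $[\Lambda:K]\le d\prod_{p\in S}c_p\le dr$, and $K$ would be good, a contradiction.

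Otherwise, $S$ contains distinct primes $p,p',q$ with $q\nmid m$. Fix a weight of $K^S$, and consider only functions in $\mathcal A$ having a weight for $L$ that extends it. We say that such functions *agree at $p$* if their weights coincide on $\widetilde{L_p}$. By the induction hypothesis,
$$f\bar gh\in\mathcal A\quad\text{if $f,g,h$ agree at some prime in $S$.}\tag{9}$$

Choose $t\ge1$ with $t\equiv0\pmod{|G|_q}$ and $t\equiv1\pmod{|G|/|G|_q}$, and write $f'=f^t$. By Lemma 7, $f'\in\mathcal A$; the excluded case does not arise, since $q\nmid d$. The function $f'$ agrees with $f$ at every prime other than $q$, and all primed functions agree at $q$.

Choose $s\ge1$ with $s\equiv0\pmod{|\Lambda|_p}$ and $s\equiv1\pmod{|\Lambda|_{p'}}$. Given two of our functions $f$ and $u$, repeated use of (9) at $q$ gives
$$v=f'\,(\overline{f'}u')^s\in\mathcal A.$$
This function agrees with $f$ at $p$ and with $u$ at $p'$. Put $\phi_f=f\overline{f'}$. Applying (9) at $p$ gives $\phi_fv\in\mathcal A$. Applying it at $p'$ then gives $(\phi_fv)\bar vu\in\mathcal A$, and this monomial is $\doteq\phi_fu$. The same argument works with $\overline{\phi_f}$ in place of $\phi_f$.

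For any three of our functions, $f'\overline{g'}h'\in\mathcal A$ by (9) at $q$, and
$$\phi_f\,\overline{\phi_g}\,\phi_h\cdot f'\overline{g'}h'\doteq f\bar gh.$$
Three applications of the preceding construction and Lemma 4 show that $f\bar gh\in\mathcal A$. This completes the induction.

If $\Lambda$ is not exceptional, the largest set $S$ gives $K^S=0$. If $\Lambda$ is exceptional, it gives $K^S=\Lambda_2$, and Appendix A supplies the last step. $\square$

**Theorem 4.** *Let $\Lambda$ be any subgroup of $\mathbb Z_N\times\mathbb Z_N$, and let $\kappa\in\mathbb N$.*

*(i) Signal-space networks of unrestricted depth are universal if and only if (3) holds.*

*(ii) Networks of unrestricted depth with channels of dimension at most $\kappa$ are universal if and only if $\kappa\ge dr$.*

**Proof.** *Necessity.* If $p\mid\nu(K)$, then $\nu(K)\ge p$ and $[\Lambda:K]\ge dp$. If $K$ has odd order, then $d_2\mid\nu(K)$, and $[\Lambda:K]$ is divisible by both $d$ and $|\Lambda|_2$. Hence Proposition 1(ii),(iii) and Lemma 2 give (3). Together with Proposition 1(iv), the same observations give $\kappa\ge dr$.

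*Sufficiency.* By Lemmas 2 and 3(iii), we must prove that $\mathcal A=\mathcal C$ for both families. By Proposition 3, $\mathcal A$ is a module over the self-adjoint algebra $\mathcal B$ generated by $1$ and the products $f\bar g$ with $f,g\in\mathcal A$. Since $\mathcal B$ contains the functions $x_j\bar x_k$, the level set of a point $x$ consists of vectors $\zeta x$ with $|\zeta|=1$. We show that, for $x\ne0$, only $\zeta\in\mu_m$ can occur.

Choose a weight $\psi_0$ of $R$ in whose weight space $x$ has a nonzero component. Let $p\mid d$ be odd. Then $m\Lambda\subset R$, and
$$\lambda\mapsto\psi_0\big(\pi(\lambda)^m\big)$$
is a character of $\Lambda_p$, because the commutators involved have odd order dividing $m$. Its image is cyclic while $\Lambda_p/p\Lambda_p$ is not, so its kernel contains an element $\lambda_p\notin p\Lambda_p$. If $N\equiv2\pmod4$ and $d$ is even, we also put $\lambda_2=(0,N/2)\in\Lambda$, which satisfies $\pi(\lambda_2)^m=I$.

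Choose a maximal isotropic $L$ containing all these elements. Whenever $\lambda_p$ is defined, it has order $d_p$ modulo $R$, so $L_p=\langle\lambda_p\rangle+R_p$. There are a weight $\psi$ of $L$ extending $\psi_0$ and a linear functional $\ell$ of weight $\psi$ with $\ell(x)\ne0$.

Let $o$ be the order of $\psi^m$. For a prime $p$, put $t=1+mo/o_p$. Then $\psi^{t-1}$ has order $o_p$, and its kernel $K$ contains $\lambda_p$ if the latter is defined. We check that $K\in\mathcal K$.

- For $\mathcal K_{\rm sig}$, the number $\nu(K)$ is a power of $p$ dividing $d$. It equals $1$ if $p\nmid d$ or if $\lambda_p$ is defined. Otherwise $p=2$ and $4\mid N$, and $\nu(K)\le d_2\le n$.
- For $\mathcal K_{\dim}$, Lemma 7 applies. In its excluded case, $L_2=\langle\lambda_2\rangle$, and so $K=L$.

Thus $\ell^t\in\mathcal A$ and $\ell^t\bar\ell\in\mathcal B$. If $\zeta x$ lies in the level set of $x$, then $\zeta^{mo/o_p}=1$ for every prime $p$. The greatest common divisor of these exponents is $m$, so $\zeta\in\mu_m$.

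On $\mu_mx$, every $f\in\mathcal C$ agrees with a linear functional. On the level set $\{0\}$, either $f$ vanishes or $m=1$ and the constants belong to $\mathcal A$. The Stone–Weierstrass theorem now gives $\mathcal A=\mathcal C$. $\square$

**Remark 3.** The activations can be fixed in advance. Choose a $k$-universal function $\sigma_k$ for each $k\mid2N$. Any activation on $H_\chi$ is $\mu_k$-homogeneous, where $\mu_k=\chi(\widetilde K)$, so it can be approximated by a sum $\sum_j\gamma_j\sigma_k(\alpha_jz+b_j)$ as in Definition 3. This replaces the channel by several copies of itself. Hence the sufficiency in Theorem 4 holds with these fixed activations, while the necessity holds for all activations.

**Example 1.** The table shows whether signal-space networks are universal, and the least channel dimension that gives universality. Here $k\ge2$.

| $N$ | $\Lambda$ | $d/n$ | Universal (shallow, deep) | Dimension (shallow, deep) |
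|---|---|---|---|---|
| $4\cdot3^k$ | $4\mathbb Z_N\times4\mathbb Z_N$ | $3^k/4$ | no, yes | $N^2/16,\ \ 3N/4$ |
| $6$ | $2\mathbb Z_6\times2\mathbb Z_6$ | $3/2$ | no, no | $9,\ \ 9$ |
| $3^k$ | $\mathbb Z_N\times\mathbb Z_N$ | $N$ | no, no | $N^2,\ \ 3N$ |
| $2^k$ | $\mathbb Z_N\times\mathbb Z_N$ | $N$ | no, no | $N^2,\ \ N^2$ |

The first two rows show that deep universality can hold at arbitrarily large density and fail at density $3/2$. The last two show that the benefit of depth depends on the factorization of $N$.

## 4. Discussion

We have determined, for every subgroup $\Lambda$ of $\mathbb Z_N\times\mathbb Z_N$, whether networks built from copies of the signal space approximate all continuous $\Lambda$-equivariant maps. With one hidden layer, the threshold is $|\Lambda|=N$, so the subgroups studied in [7] lie exactly on the boundary. With unrestricted depth, the size of $d$ is replaced by its odd prime factors and its $2$-part. The same analysis gives the least possible channel dimension in both settings.

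The lower bounds concern componentwise activations on hidden spaces obeying the composition law (1). They make no claim about architectures that mix different central characters, such as gated networks. The upper bounds are qualitative and give no estimate of the depth or of the number of channels needed for a prescribed accuracy. We leave such estimates open.

## Appendix A. The Last Step of Proposition 3 for Exceptional Subgroups

Let $\Lambda$ be exceptional and $\mathcal K=\mathcal K_{\dim}$. Then $d$ is odd, $m_2=2$, and $|G|=4s$ with $s$ odd. Consider functions in $\mathcal A$ having a weight for $L$. Since $\pi(N/2,N/2)^2=-I$, such a weight takes the value $i$ or $-i$ at $\pi(N/2,N/2)$. We call this value the *type* of the function. We already know that $\Lambda_2$ is good, so $f\bar gh\in\mathcal A$ whenever all three functions have the same type.

By Lemma 7, $f^t\in\mathcal A$ for all positive $t\equiv1\pmod{2s}$. For $t=1+2s$ and $t=1+6s$, the type of $f^t$ is opposite to that of $f$.

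Suppose that $f,g$ have one type and $h$ has the other. We may repeatedly multiply $h$ by $(f\bar g)^{1+2s}$, by $(f\bar g)^{1+6s}$, and by their conjugates, without leaving $\mathcal A$ or changing its type. The two exponents are coprime, so we obtain a monomial $\doteq f\bar gh$. Lemma 4 gives $f\bar gh\in\mathcal A$. By symmetry, this conclusion now holds whenever $g$ has the same type as $f$ or $h$.

In the remaining case, $g'=g^{1+2s}$ has the same type as both $f$ and $h$. Two applications of the previous conclusion give
$$(f\overline{g'})(h\overline{g'})\,g^{1+4s}\in\mathcal A.$$
This monomial is $\doteq f\bar gh$, so Lemma 4 shows that the trivial subgroup is good. $\square$
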